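\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep,leftmargin=*}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Rc}{\mathcal{R}}

\title{A Polynomial Lower Bound for Bayesian Online Routing\\ in Undirected Planar Networks with Unit Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

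\begin{abstract}
In Bayesian online routing, a seller who knows the distribution of the requests must reject each request on arrival or commit to a path for it. Fotakis, Platanos and Tolias gave an $O(\sqrt m)$-competitive static bundle pricing for networks with $m$ edges of unit capacity. They left routing without a lower bound.

We show that a polynomial dependence on $m$ is necessary at unit capacity, even if the network is undirected, planar and of maximum degree three, and the requests have unit value and are i.i.d. Our networks are brick walls with the sources on one side, and each request is a uniformly random source-sink pair. On a long wall with equally spaced sinks, we determine the optimal competitive ratio to be $\Theta(m^{1/12})$. On the square wall, where every vertex other than a source is a sink, we prove a lower bound of $\Omega(m^{1/21})$. Both instances have $\Theta(m^{1/3})$ requests. The lower bounds apply to all randomized online algorithms, regardless of running time.

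No integrality gap is involved, since the prophet serves a constant fraction of all requests. The obstruction is topological: accepted paths cut slits into the plane, and later paths must wind around them. With two copies of each edge, the obstruction disappears on the long wall, where a static anonymous menu becomes $2$-competitive.
\end{abstract}

\section{Introduction}

Online routing asks a network operator to sell paths to customers who arrive one by one. The operator decides whom to serve and which path to use, and neither decision can be revised. We study this problem when the operator knows the distribution of the demand, and we compare with a prophet who sees all requests before routing any of them.

\paragraph{General Background.}
Prophet inequalities go back to the single-item problem of Krengel and Sucheston~\cite{KS77}. Their connection with posted prices~\cite{HKS07} led to constant-competitive mechanisms for large classes of valuations without complements~\cite{FGL15}. Paths lie outside these classes, because a path with one edge missing is worthless. Chawla, Miller and Teng~\cite{CMT19} showed that pricing bundles overcomes this difficulty on lines and trees, with logarithmic guarantees. They posed general graphs as an open problem. They observed that the fractional relaxation has a polynomial integrality gap there, and suggested that a different relaxation of the offline optimum might do better.

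\paragraph{Context and Motivation.}
Fotakis, Platanos and Tolias~\cite[Theorem~3]{FPT25} gave a static anonymous bundle pricing with ratio $O(m^{1/(B+1)})$ for every network with $m$ edges of capacity at least $B$. They obtained the same ratio for single-minded buyers, for whom they also proved polynomial lower bounds. For $B=1$, those bounds have since been made nearly tight~\cite{FPT26}.

These lower bounds do not carry over to routing. They use exponentially many distinct bundles, whereas a network has only $O(m^2)$ source-sink pairs. Moreover, with polynomially many buyers, Rubinstein's algorithm~\cite{Rub16} selects a routable set online at a polylogarithmic loss, provided that the paths may be chosen at the end. The lower bounds that we know for Bayesian routing come from lines and trees~\cite{IW11,CMT19}, and none is polynomial in $m$. In undirected networks, even the offline problem is not known to be polynomially hard to approximate. This leaves two questions.

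\begin{quote}
\begin{enumerate}
\item \emph{Can the $O(\sqrt m)$ guarantee be improved to $m^{o(1)}$, at least for undirected planar networks and benign demand?}
\item \emph{When it is easy to decide whom to serve, how much does it cost to commit to the paths?}
\end{enumerate}
\end{quote}

\paragraph{Contribution in a Nutshell.}
We answer the first question negatively, and we settle the second on a natural instance. Our networks are brick walls (hexagonal lattices) with unit capacities and with the sources on one side. The requests are independent and uniform over the source-sink pairs.

\begin{enumerate}
\item On a long wall, every online algorithm has competitive ratio $\Omega(m^{1/12})$, and an explicit algorithm matches this bound.
\item On the square wall, with sinks uniform over the whole wall, the ratio is $\Omega(m^{1/21})$.
\item If the edges of the long wall have capacity two, a static anonymous menu is $2$-competitive.
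\end{enumerate}

To our knowledge, these are the first polynomial lower bounds for Bayesian routing in undirected networks. They are measured against the prophet, so no change of relaxation avoids them. Both follow from one bound on the online throughput of planar networks of maximum degree three. We do not reach the exponent $1/2$ of~\cite{FPT25}, and our lower bounds concern only $B=1$.

\section{Model, Technical Overview and Main Results}

\paragraph{Model.}
We are given an undirected network with $m$ edges, which have capacity one unless stated otherwise. An instance specifies disjoint sets $S$ of sources and $T$ of sinks, and an integer $K\ge1$. A \emph{request} is a pair $(s,t)\in S\times T$, and serving it by an $s$-$t$ path earns value $1$. By \emph{uniform demand with mean $K$} we mean either of the following processes. All our results hold for both.

\begin{enumerate}
\item \emph{I.i.d.\ requests.} There are $K$ rounds. Each brings one independent, uniformly random pair.
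\item \emph{Bernoulli buyers.} There are $K^2$ rounds. Each brings one buyer for every pair in $S\times T$, in a fixed known order. Independently, each buyer has value $1$ with probability $1/(K|S||T|)$, and value $0$ otherwise. The buyers of value $1$ are the requests.
\end{enumerate}

The second process fits the model of~\cite{FPT25}, where each buyer has a fixed pair and a random value. In our instances it has polynomially many buyers.

An online algorithm knows the instance and may be randomized. When a request arrives, the algorithm rejects it or irrevocably assigns it a path that is edge-disjoint from the earlier paths. We may assume that paths are simple and that buyers of value $0$ get nothing. We write $\alg$ for the number of requests that the algorithm serves, and $\opt$ for the expected maximum number that can be served offline. The competitive ratio is $\opt/\E[\alg]$. Lower bounds for a fixed order also hold against the almighty adversary of~\cite{FPT25}.

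\subsection{A General Bound on Online Throughput}

We call a network \emph{framed} if it has maximum degree at most three, its sources have degree one, and it is drawn in a closed rectangle $\Rc$, with non-crossing polygonal edges, so that it meets the boundary of $\Rc$ exactly in the sources. The degree bound means that edge-disjoint paths cannot cross. Our bound depends on how cheaply the sinks can be split into small groups.

\begin{definition}
An \emph{$(n,X)$-fencing} of a framed network consists of $n$ pairwise disjoint closed polygonal discs in the interior of $\Rc$, called \emph{yards}, such that:
\begin{itemize}
\item every sink lies in a yard, and each yard contains at most $2|T|/n$ sinks;
\item the boundaries of the yards, called \emph{fences}, avoid the vertices and meet the edges only in transversal crossings, of which there are at most $X$ in total.
\end{itemize}
\end{definition}

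An accepted path is a slit that starts on the boundary of $\Rc$. Hence the unused part of $\Rc$ remains a disc, and the fences cut this disc into pieces that form a tree. Paths that cross the fences more than $L$ times are expensive, and at most $X/L$ of them fit. The difficulty is to bound the number of cheap paths, whose shapes the algorithm may choose with the future in mind.

For the analysis, we secretly mark $n-1$ random sources. Suppose that a new path starts between two markers. Any curve that joins these markers must now pass around the tip of the new path, and this typically enlarges the Steiner tree of the markers. We use a truncated Steiner cost as a potential. It never decreases and never exceeds $7Ln$. Because the pieces form a tree, only an $O(1/n)$ fraction of the requests can be served cheaply without raising it. Optimizing over $L$ gives:

\begin{theorem}\label{thm:main}
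Consider a framed unit-capacity network that has an $(n,X)$-fencing with $X\ge1$ and $n^2\le|S|$. Under uniform demand with mean $K$, every online algorithm satisfies
\[
\E[\alg]\;\le\;\frac{25K}{n}+8\sqrt{nX}+n+1 .
\]
\end{theorem}

\subsection{Brick Walls}

\paragraph{The Long Wall.}
The first instance has $k$ sources at the left end of a wall of height $\Theta(k)$, and $k$ sinks along its middle row, at distance $\Theta(k)$ from each other. The prophet leads all paths along the wall as one cable, and shifts the cable at each sink so that the right path hits it. Thus every matching of sources to sinks is routable.

An online algorithm can imitate this by passing the cable over the sinks once for every request. Then $c$ requests need height $c^2$, so a single cable serves only about $\sqrt k$ requests. We run $k^{1/4}$ such cables in separate windows of the wall. Theorem~\ref{thm:main} shows that this is optimal up to a constant factor.

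\begin{theorem}\label{thm:long}
For every even $q\ge2$, there is a unit-capacity wall with $m=\Theta(q^{12})$ edges, $q^4$ sources and $q^4$ sinks such that, under uniform demand with mean $q^4/4$:
\begin{enumerate}
\item $q^4/8\le\opt\le q^4/4$;
\item every online algorithm has $\E[\alg]\le30q^3$;
\item a deterministic online algorithm has $\E[\alg]\ge q^3/8$, however the requests are ordered.
\end{enumerate}
Hence the optimal competitive ratio on this instance is $\Theta(m^{1/12})$.
\end{theorem}

\paragraph{The Square Wall.}
The loss is polynomial also without the elongated shape and the special placement of the sinks.

\begin{theorem}\label{thm:square}
Consider the $N\times N$ wall with unit capacities, where every row has a source at its left end and all other vertices are sinks. Under uniform demand with mean $K=\lfloor N^{2/3}/20\rfloor$, and for large $N$, we have $\opt\ge K/8$, while every online algorithm has $\E[\alg]=O(N^{4/7})$. Hence the competitive ratio is $\Omega(m^{1/21})$.
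\end{theorem}

\paragraph{A Second Copy.}
The guarantee of~\cite{FPT25} improves from $m^{1/2}$ to $m^{1/3}$ when $B$ goes from one to two. On the long wall, the true ratio drops to a constant.

\begin{proposition}\label{prop:two}
If every edge in the instance of Theorem~\ref{thm:long} has capacity two, then a static anonymous bundle menu is $2$-competitive, however the requests are ordered.
\end{proposition}

\section{Related Work}

\paragraph{Lower Bounds for Prophet Inequalities.}
The constructions of~\cite{FPT25} embed the incompatible groups of Babaioff, Immorlica and Kleinberg~\cite{BIK07} into qualitatively independent partitions. The follow-up~\cite{FPT26} improves these partitions and also uses values on many scales. In all these instances the bundles are fixed, and the algorithm errs in whom it accepts. In ours, a constant-competitive choice of whom to accept is trivial, and the polynomial loss comes from the paths.

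\paragraph{Adversarial Online Routing.}
Bartal, Fiat and Leonardi~\cite{BFL96} proved a polynomial lower bound for randomized online routing on the brick wall. Their adversary makes later requests depend on earlier ones, which is impossible in the Bayesian model. On the square mesh, edge-disjoint paths can cross at vertices of degree four, and Kleinberg and Tardos~\cite{KT95} obtained a logarithmic ratio even against an adversary.

\paragraph{Offline Routing in Grids and Walls.}
Routing on walls is almost polynomially hard to approximate~\cite{CKN18a}. When the sources lie on the boundary, as they do here, Chuzhoy, Kim and Nimavat~\cite{CKN18b} give an efficient $2^{O(\sqrt{\log m}\log\log m)}$-approximation. So in this setting, an online algorithm with unlimited time is polynomially weaker than an efficient offline one. In planar graphs, congestion two allows a constant offline approximation~\cite{SS11}.

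\paragraph{Borrowed Techniques.}
The prophet's routings are those of Cutler and Shiloach~\cite{CS78} and Chuzhoy and Kim~\cite{CK15}. We reprove them in the form that our online algorithm needs. That algorithm pairs intervals of sources with regions of sinks, as in~\cite{CKN18b}. Describing curves in a polygon by walks in the tree of its cross-cuts is standard in computational geometry (see, e.g.,~\cite{HS94}).

\section{Notation and Preliminaries}

We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. We use only the following properties of the demand.

\begin{observation}\label{ob:demand}
Under uniform demand with mean $K$ and $R$ rounds:
\begin{enumerate}[label=(\alph*)]
\item The rounds are independent. In each, the expected number of requests for any pair is $K/(R|S||T|)$.
\item The expected number of requests that are not the first request of their round is at most $1$.
\item Given that a particular buyer or draw requests a particular pair, the expected number of other requests in a set $A\subseteq S\times T$ is at most $K|A|/(|S||T|)$.
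\end{enumerate}
\end{observation}

Parts (a) and (c) are immediate. For Bernoulli buyers, (b) holds because the expected number of pairs of requests in a common round is at most $R(K/R)^2/2=1/2$.

\paragraph{Walls and Grids.}
The \emph{$U\times H$ wall} has vertex set $[2U]\times[H]$. It has all horizontal edges $(a,r)(a+1,r)$, and the vertical edges $(a,r)(a,r+1)$ with $a+r$ even. A source in row $r$ is an additional vertex $s_r=(0,r)$, adjacent only to $(1,r)$. The wall has $\Theta(UH)$ edges and is framed by the rectangle $[0,2U+1]\times[0,H+1]$.

Contracting each edge $(2u-1,r)(2u,r)$ to a \emph{node} $(u,r)$ gives the grid with $U$ columns and $H$ rows. A grid path that starts at $(1,r)$ lifts to a wall path from $s_r$ to either vertex of its last node, and node-disjoint paths lift to edge-disjoint paths. We describe routings in the grid, so ``column'' always means a grid column. Since online algorithms lift as well, our lower bounds also hold for node-disjoint paths in the corresponding grids.

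\paragraph{Directed Networks.}
The networks of~\cite{FPT25} are directed. Replace each undirected edge $uv$ by new vertices $a,b$ and the arcs $u\to a$, $v\to a$, $a\to b$, $b\to u$, $b\to v$. This standard gadget preserves planarity and the routing problem, and multiplies $m$ by five. Thus their upper bound applies to our instances, and our lower bounds hold in their model.

\section{Online Throughput in Framed Networks: The Proof of Theorem~\ref{thm:main}}

Fix the network and the fencing. By conditioning on its random choices, we may assume that the algorithm is deterministic. Let $L=\sqrt{X/n}$.

\subsection{The Free Region and Its Tree}

\paragraph{Ports and Anchors.}
On each edge at a sink $t$, fix a point very close to $t$, inside the yard of $t$. We call these points the \emph{ports} of $t$. Each sink has at most three ports. We \emph{trim} every accepted path so that it ends at the port on its last edge.

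Trimmed edge-disjoint paths are disjoint subsets of the plane. Indeed, a common point would be a source, which has degree one, or an inner vertex of both paths, which would need degree four. From now on all paths are trimmed. Let $|P|$ be the number of times that $P$ crosses the fences. We call $P$ \emph{short} if $|P|\le L$.

For each source $s$, fix an \emph{anchor} $p_s\ne s$ on $\partial\Rc$ next to $s$, with no other source or anchor between $s$ and $p_s$.

\paragraph{Gates and Rooms.}
The \emph{free region} $\Omega$ is $\Rc$ minus a thin open polygonal neighborhood of each path accepted so far. There are finitely many possible paths. So we can fix the neighborhoods in advance, thin enough that those of disjoint paths have disjoint closures, none comes near an anchor, and each meets the fences in one small arc per crossing.

Every path is a simple arc with exactly one endpoint on $\partial\Rc$. Hence $\Omega$ is always a closed polygonal disc, with all anchors on its boundary. The next accepted path lies in $\Omega$.

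A \emph{gate} is a component of the intersection of $\Omega$ with a fence. A \emph{room} is a component of $\Omega$ minus the fences. A yard is \emph{breached} if an accepted path has crossed its fence. The gates of a breached yard are arcs with both ends on $\partial\Omega$, and any other yard has a single gate, which is a closed curve. In both cases, each gate separates $\Omega$. Therefore the graph $\Tr$, with the rooms as vertices and the gates as edges, is a tree. We write $\dist$ for distance in $\Tr$, and we identify each source with the room that contains its anchor. This room lies outside all yards.

Suppose that accepting a path $P$ turns $\Omega,\Tr,\dist$ into $\Omega',\Tr',\dist'$. Each new room lies in an old room, and each new gate lies in an old gate. This defines a graph homomorphism $\pi:\Tr'\to\Tr$.

\begin{lemma}\label{lem:dist}
For all sources $a,b$, we have $\dist'(a,b)\le\dist(a,b)+2|P|$.
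\end{lemma}

\begin{proof}
If $P$ crosses an old gate $z$ exactly $e_z$ times, then $z$ contains at most $1+e_z$ new gates. The path from $a$ to $b$ in $\Tr'$ projects to a walk in $\Tr$. This walk uses $z$ some number $u_z\le1+e_z$ of times. If $z$ is not on the path from $a$ to $b$ in $\Tr$, then $u_z$ is even, so $u_z\le2e_z$. Summing over $z$ and using $\sum_z e_z=|P|$ gives the claim.
\end{proof}

\subsection{The Potential}

Let $M$ be a uniformly random set of $n-1$ sources, which we call \emph{markers}. It is independent of the demand, and the algorithm does not see it. For a set $F$ of gates, let $\comp(F)$ be the number of components containing a marker in the spanning subgraph of $\Tr$ with edge set $F$. Define
\[
\Psi(\Omega)=\min_F\,\bigl(|F|+7L\cdot\comp(F)\bigr).
\]
Taking $F=\emptyset$ shows that $0\le\Psi(\Omega)\le7Ln$.

\begin{lemma}\label{lem:potential}
Suppose that accepting a path turns $\Omega$ into $\Omega'$, and let $F'$ attain $\Psi(\Omega')$.
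\begin{enumerate}[label=(\alph*)]
\item $\Psi(\Omega')\ge\Psi(\Omega)$.
\item If two distinct gates of $F'$ lie in the same old gate, then $\Psi(\Omega')\ge\Psi(\Omega)+1$.
\item Any two markers $a,b$ with $\dist'(a,b)<7L$ are connected in $F'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Markers that are connected in $F'$ are connected in $\pi(F')$, so $\comp(\pi(F'))\le\comp(F')$. Also $|\pi(F')|\le|F'|$, with strict inequality in case (b). This proves (a) and (b). If (c) failed, adding the path from $a$ to $b$ to $F'$ would cost less than $7L$ and save at least $7L$.
\end{proof}

\subsection{Lucky Requests}

We next single out the requests for which a short path might leave $\Psi$ unchanged.

\begin{definition}\label{def:exposed}
Fix $\Omega$ and a set $A\subseteq S$. Join two members of $A$ if their distance is at most $2L$, and call the resulting components the \emph{clusters} of $A$.

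Let $s\in A$, let $v$ be a room in a breached yard, and let $z$ be the last gate on the path from $s$ to $v$ in $\Tr$. The arc $z$ cuts $\Omega$ into two closed discs. Let $\Omega_z$ be the one that contains $p_s$. The anchors in $\Omega_z$ lie on the arc $\partial\Omega_z\setminus z$, which orders them linearly. We say that $s$ is \emph{exposed at $v$} with respect to $A$ if $\dist(s,v)\le L$, and $s$ is first or last among the members of its cluster that are anchored in $\Omega_z$.

A pair $(s,t)$ is \emph{lucky} for $(\Omega,M)$ if $s\in M$, or if $s$ is exposed with respect to $M\cup\{s\}$ at some room that lies in a breached yard and contains a port of $t$.
\end{definition}

\begin{lemma}\label{lem:lucky}
For every fixed $\Omega$, a uniformly random pair, independent of $M$, is lucky with probability at most $25/n$.
\end{lemma}

\begin{proof}
Fix a set $A$ of $n$ sources, and a room $v$ in a breached yard at which some member of $A$ is exposed. All members within distance $L$ of $v$ belong to one cluster $C(v)$. Let $b(v)$ be the number of components of $\Tr-v$ that contain a member of $C(v)$. At most two members in each such component are exposed at $v$. So the number exposed at $v$ is at most
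\begin{equation}\label{eq:exposed}
2b(v)\;\le\;4+2\,(b(v)-2)^+ .
\end{equation}

For a cluster $C$, consider the smallest subtree of $\Tr$ that contains all members of $C$. It has at most $|C|$ leaves. Every room $v$ with $C(v)=C$ and $b(v)\ge3$ is a vertex of degree $b(v)$ in this subtree. In a tree, the sum of $(\deg-2)^+$ over the vertices is at most the number of leaves. Summing over the clusters gives $\sum_v(b(v)-2)^+\le n$.

There are at most $3|T|$ ports, and each room contains at most $6|T|/n$ of them. We sum \eqref{eq:exposed} over the ports. The number of pairs $(s,t)\in A\times T$ such that $s$ is exposed at a room containing a port of $t$ is then at most
\[
4\cdot3|T|+2\cdot\frac{6|T|}{n}\cdot n=24|T| .
\]

Now let $(s,t)$ be uniform. We have $\Pr[s\in M]=(n-1)/|S|\le1/n$. Conditional on $s\notin M$ and on the set $A=M\cup\{s\}$, the pair $(s,t)$ is uniform in $A\times T$. So it is lucky with conditional probability at most $24/n$.
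\end{proof}

\begin{lemma}\label{lem:progress}
Suppose that $(s,t)$ is not lucky for $(\Omega,M)$, that $t$ lies in a breached yard, and that the algorithm serves $(s,t)$ by a short path $P$. Then $\Psi(\Omega')\ge\Psi(\Omega)+1$.
\end{lemma}

\begin{proof}
Let $v$ be the room of $\Omega$ in which $P$ ends, and define $z$ and $\Omega_z$ as in Definition~\ref{def:exposed}. The source $s$ was unused, so the piece of $\partial\Rc$ between $s$ and $p_s$ lies in $\Omega$. Hence $\dist(s,v)\le|P|\le L$. Since $s$ is not exposed at $v$, its cluster in $M\cup\{s\}$ contains markers $a$ and $b$ that are anchored in $\Omega_z$ on opposite sides of $p_s$. Let $Q$ be the path from $a$ to $b$ in $\Tr'$.

\emph{The path $Q$ uses two gates inside $z$.}
Since $v$ lies beyond $z$, the path $P$ reaches $z$, say first at the point $y$. Its part from $s$ to $y$ is an arc in the disc $\Omega_z$. The points $p_a,s,p_b,y$ appear in this cyclic order on $\partial\Omega_z$. Therefore every curve from $p_a$ to $p_b$ in $\Omega_z$ meets $P$. If $Q$ used no gate inside $z$, its rooms and gates would contain such a curve within $\Omega'$, which is disjoint from $P$. So the walk $\pi(Q)$ uses $z$. It starts and ends on the same side of $z$, so it uses $z$ at least twice. As $Q$ is a path, it has two distinct gates inside $z$.

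\emph{The path $Q$ is contained in every optimal $F'$.}
The markers $a$ and $b$ are joined by a chain of distinct members of $M\cup\{s\}$, with consecutive distances at most $2L$ in $\Tr$. Skipping $s$, if it occurs, gives a chain in $M$ with consecutive distances at most $4L$. By Lemma~\ref{lem:dist}, these distances are at most $6L$ in $\Tr'$. By Lemma~\ref{lem:potential}(c), $a$ and $b$ are connected in $F'$. Since $\Tr'$ is a tree, $F'$ contains all gates of $Q$.

The claim now follows from Lemma~\ref{lem:potential}(b).
\end{proof}

\subsection{Counting the Accepted Requests}

Every accepted request is of at least one of the following five kinds.

\begin{enumerate}
\item \emph{It is not the first request of its round.} By Observation~\ref{ob:demand}(b), there is at most one such request in expectation.
\item \emph{Its path is not short.} The paths are disjoint, so they cross the fences at most $X$ times in total. There are at most $X/L$ such requests.
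\item \emph{Its sink lies in a yard that is not yet breached.} Its path breaches that yard, so there are at most $n$ such requests.
\item \emph{It is lucky for $M$ and the free region at the start of its round.} That region, the set $M$ and the requests of the round are mutually independent. By Observation~\ref{ob:demand}(a) and Lemma~\ref{lem:lucky}, there are at most $25K/n$ such requests in expectation.
\item \emph{None of the above holds.} Then the free region has not changed since the start of the round, and Lemma~\ref{lem:progress} shows that $\Psi$ rises by at least $1$. Since $\Psi$ never decreases and stays in $[0,7Ln]$, there are at most $7Ln$ such requests.
\end{enumerate}

Adding these bounds and substituting $L=\sqrt{X/n}$ proves Theorem~\ref{thm:main}. \qed

\section{Routing Tools in the Grid}\label{sec:tools}

All our routings are assembled from three pieces.

\paragraph{Fan-In.}
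Let $i_1<\dots<i_h$ and $r_1<\dots<r_h$ be rows with $r_a\le i_a$ for all $a$. Path $a$ starts at $(1,i_a)$, goes right to column $r_a$, goes down to row $r_a$, and continues to the right along that row.

These paths are node-disjoint. To see this, let $a<a'$. Each node of path $a$ has row at most $i_a$, and has column at most $r_a$ or row equal to $r_a$. Each node of path $a'$ has row $i_{a'}>i_a$, or has both coordinates larger than $r_a$.

\paragraph{U-Turns.}
Consider two sets of $c$ consecutive rows, one above the other, that stop at the same column. For each $a\in[c]$, take the $a$-th highest row of the lower set and the $a$-th lowest row of the upper set. Extend both by $a$ columns and join them vertically. These $c$ paths are nested, hence node-disjoint, and they occupy $c$ additional columns.

\paragraph{Strands.}
Let $\kappa\ge1$. Let $Z$ be a set of nodes in rows at least $\kappa$, whose columns are pairwise more than $2\kappa$ apart, and let $\phi:Z\to[\kappa]$. For $\sigma\in[\kappa]$, \emph{strand $\sigma$} runs along row $\sigma$, with one detour for each node $(u,y)\in Z$ such that $h=\sigma-\phi(u,y)\ge0$. The detour climbs to row $y+h$ in column $u-h-1$, follows that row, and returns to row $\sigma$ in column $u+h+1$.

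\begin{lemma}\label{lem:strands}
The strands have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Strand $\sigma$ never goes below row $\sigma$. Detours for $(u,y)$ stay within $\kappa$ columns of $u$ and below row $y+\kappa$.
\item The strands are node-disjoint, and strand $\phi(z)$ passes through $z$ for every $z\in Z$.
\item Strand $\sigma$ is determined by the nodes $z$ with $\phi(z)\le\sigma$ and their values $\phi(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only disjointness is not immediate from the definition. Detours for different nodes of $Z$ use disjoint ranges of columns. Let $\sigma<\sigma'$. Outside its detours, strand $\sigma$ is in row $\sigma$, which strand $\sigma'$ never visits. A detour of strand $\sigma$ for $(u,y)$ lies within $h+1$ columns of $u$, in rows at most $y+h$. In these columns, strand $\sigma'$ occupies only the row $y+h+\sigma'-\sigma$.
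\end{proof}

Property (c) is what makes strands usable online. Assigning a new sink to a high strand does not move the strands below it.

\section{The Long Wall: The Proof of Theorem~\ref{thm:long}}

\paragraph{The Instance.}
Let $k=q^4$ and $K=k/4$. We use the wall with $U=8k(k+1)$ and $H=4k$, so $m=\Theta(q^{12})$. The sources are $s_1,\dots,s_k$. For $x\in[k]$, the sink $t_x$ is the vertex $(16kx,2k)$, which belongs to the node $(8kx,2k)$. We use strands with $\kappa=2k$. By Lemma~\ref{lem:strands}(a), they fit in the grid.

We split the sinks into $q$ \emph{windows}. Window $w$ consists of the $t_x$ with $(w-1)q^3<x\le wq^3$. Its \emph{span} is the range of columns from $2k$ before its first sink to $2k$ after its last sink. Consecutive spans are separated by $4k-1$ columns. The first span starts at column $6k$, and $6k$ columns follow the last span.

\subsection{The Prophet}

Clearly $\opt\le K$. Call a request \emph{isolated} if no other request has the same source or the same sink. By Observation~\ref{ob:demand}(c) and a union bound, a given request is isolated with probability at least $1-2K/k=1/2$. For each isolated request $(s_i,t_x)$, set $\phi(t_x)=i$ and serve it by strand $i$, from the first column to $t_x$. By Lemma~\ref{lem:strands}(b), these paths are disjoint. Hence $\opt\ge K/2=q^4/8$.

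\subsection{Every Online Algorithm}

For each window, take the bounding box of all wall vertices in its span, enlarged by $1/3$ on every side. These $q$ boxes are disjoint. Each contains $|T|/q$ sinks, and its boundary crosses $8k$ edges. So they form a $(q,8kq)$-fencing, and Theorem~\ref{thm:main} gives
\[
\E[\alg]\;\le\;\frac{25}{4}q^3+8\sqrt8\,q^3+q+1\;\le\;30q^3 .
\]

\subsection{A Matching Online Algorithm}

Let $c=q^2$. We call the rows $1,\dots,q^3$ \emph{lanes}. Lane $r$ owns the $q$ sources $s_i$ with $(r-1)q<i\le rq$. Window $w$ owns the $c$ lanes $b_w+1,\dots,b_w+c$, where $b_w=(q-w)c$. Thus windows further to the right own lower lanes.

\paragraph{Acceptance Rule.}
A request is \emph{eligible} if the lane of its source is owned by the window of its sink. We accept an eligible request unless an earlier accepted request has the same lane or the same sink. In particular, each window accepts at most $c$ requests.

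The expected number of eligible requests is $K/q$. Consider one of them. By Observation~\ref{ob:demand}(c), the expected number of other eligible requests with its lane is at most $K\cdot q\cdot q^3/k^2=1/4$. The expected number of other requests with its sink is at most $1/4$. With probability at least $1/2$ there are none of either kind, and then it is accepted in every order. So we accept at least $K/(2q)=q^3/8$ requests in expectation. It remains to route them.

\paragraph{Snakes.}
Within the span of window $w$, we use the strands $b_w+1,\dots,b_w+c^2$. These indices are at most $q^3+k\le\kappa$. We group them, from the bottom up, into $c$ \emph{sweeps} of $c$ consecutive strands. For each $\tau<c$, we join sweep $\tau$ to sweep $\tau+1$ by U-turns, to the right of the span if $\tau$ is odd and to the left if $\tau$ is even.

This produces $c$ paths, which we call \emph{snakes}, one for each lane of the window. Snake $r$ starts with strand $r$ at the left end of the span and contains one strand of each sweep. The index $\sigma(r,\tau)$ of its strand in sweep $\tau$ is fixed in advance.

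\paragraph{Routing Rule.}
Suppose that $(s_i,t_x)$ is the $\tau$-th request accepted in window $w$, and that its lane is $r$. We set $\phi(t_x)=\sigma(r,\tau)$. The request gets the fan-in path from row $i$ to row $r$, then row $r$ up to the span of $w$, and then snake $r$ up to $t_x$.

This path uses only the sweeps $1,\dots,\tau$. Later requests of the window are assigned to higher sweeps. By Lemma~\ref{lem:strands}(c), the path is therefore determined when the request arrives, and it agrees with the snake defined by the final map $\phi$.

We check disjointness for that final map.
\begin{itemize}
\item Accepted requests have distinct lanes, ordered like their sources. So their fan-in paths are disjoint, and each has reached its lane by column $q^3$.
\item The snakes of one window are disjoint by Lemma~\ref{lem:strands}(b). They stay within $c\le k$ columns of the span, so snakes of different windows are disjoint too.
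\item The snakes of window $w$ use only rows above $b_w$, while the lanes of all later windows are rows at most $b_w$. So these lanes pass underneath.
\item The U-turns to the left of window $w$ do not involve sweep $1$. So they lie above the lanes of $w$.
\end{itemize}
This completes the proof of Theorem~\ref{thm:long}. \qed

\subsection{Two Copies of Each Edge: The Proof of Proposition~\ref{prop:two}}

The menu has a \emph{row bundle} for each $i\in[k]$, which consists of the edge at $s_i$ and all horizontal edges of row $i$. It has a \emph{column bundle} for each $x\in[k]$, which consists of all wall edges with both ends in column $8kx$. We offer one copy of each bundle at price $2/5$. As in~\cite{FPT25}, a buyer may purchase several entries.

Every edge belongs to at most two bundles, so no capacity is ever exceeded. The only bundle that touches $s_i$ is row $i$, and the only one that touches $t_x$ is column $x$. Together they contain an $s_i$-$t_x$ path. Hence a buyer of value $1$ buys exactly these two bundles if both are available, and nothing otherwise. Every isolated request is served, which gives $\E[\alg]\ge K/2\ge\opt/2$. \qed

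\section{The Square Wall: The Proof of Theorem~\ref{thm:square}}

Here $U=H=N$, $|S|=N$, $|T|=2N^2$ and $m=\Theta(N^2)$. We assume throughout that $N$ is large.

\paragraph{The Prophet.}
Let $\kappa=4K$, and note that $\kappa=o(N)$. Split the rows into \emph{bands} of $3\kappa$ consecutive rows, ignoring an incomplete band at the top. A sink is \emph{central} if it lies in the middle $\kappa$ rows of a band and in a column between $4\kappa$ and $N-4\kappa$. A uniform sink is central with probability $1/3-o(1)\ge1/4$.

We keep a request with a central sink unless one of the following happens:
\begin{itemize}
\item there are at least $\kappa$ other requests;
\item another request has the same source;
\item another request has its sink in the same band, at most $2\kappa$ columns away.
\end{itemize}
By Observation~\ref{ob:demand}(c) and Markov's inequality, these events have probability at most $1/4$, $K/N$ and $3\kappa(4\kappa+1)K/N^2\le204K^3/N^2<0.03$, respectively. Their sum is below $1/2$. So we keep at least $K/8$ requests in expectation, and we never keep more than $\kappa$.

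To route them, we run $\kappa$ strands in each band, between columns $2\kappa+1$ and $N-\kappa$, counting rows from the bottom of the band. We join the strands of consecutive bands by U-turns, alternately on the right and on the left, starting on the right. This gives $\kappa$ snakes, each of which contains one strand of every band.

A fan-in within the first $\kappa$ columns connects the $a$-th lowest kept source to row $a$. This row passes below all U-turns on the left and leads into snake $a$. In the band of the corresponding sink, we let $\phi$ assign that sink to the strand of snake $a$. By Lemma~\ref{lem:strands}, the strands stay inside their bands, the snakes are disjoint, and snake $a$ passes through its sink. Hence $\opt\ge K/8$.

\paragraph{Every Online Algorithm.}
Let $g=\lceil N^{1/21}\rceil$ and $n=g^2$, so that $n^2\le N$. Split the grid into $g\times g$ rectangular blocks with at most $\lceil N/g\rceil$ rows and columns each. As yards, take the bounding boxes of the corresponding wall vertices, enlarged by $1/3$.

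Each yard contains at most $2\lceil N/g\rceil^2\le2|T|/n$ sinks, and each of its four sides crosses at most $\lceil N/g\rceil$ edges. So we have an $(n,8gN)$-fencing. Theorem~\ref{thm:main} gives
\[
\E[\alg]=O\!\left(\frac{N^{2/3}}{g^2}+g^{3/2}N^{1/2}+g^2\right)=O(N^{4/7}).
\]
The competitive ratio is therefore $\Omega(N^{2/3-4/7})=\Omega(N^{2/21})=\Omega(m^{1/21})$. \qed

\section{Conclusion}

At unit capacity, Bayesian online routing has a polynomial competitive ratio already on brick walls with i.i.d.\ uniform requests. The loss is caused by committing to paths, and on the long wall it is exactly $\Theta(m^{1/12})$. Together with~\cite{FPT25}, this places the worst-case ratio for undirected unit-capacity networks between $\Omega(m^{1/12})$ and $O(m^{1/2})$. Our matching algorithm is specific to the long wall and does not improve the general upper bound. We leave two problems open: (i)~to find the worst-case exponent, even for planar networks; and (ii)~to find the exact ratio on the square wall, where we have proved only a lower bound.

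\end{document}
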